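# The ceiling of cluster extent inference: in three dimensions the isoperimetric bound is exact for a set of thresholds of density 8/9

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster extent inference with extent threshold $k$ yields a lower confidence bound for the proportion of active voxels in a cluster. This bound is the fraction of voxels that must be deleted to break the cluster into pieces of at most $k$ voxels. Goeman et al. (2022) bound that fraction from below using an isoperimetric constant $r_k$, which is best possible only if pieces of the most efficient shape can fill space. We ask whether they can. Let $\sigma_k$ be the supremum of the fraction over all three-dimensional voxel sets, with 26-connectivity. We show (1.) that $\sigma_k=r_k$ for all $k\le1385$ and for all $k$ outside an explicit set; (2.) that the thresholds with $\sigma_k=r_k$ have natural density exactly $8/9$; and (3.) that $\limsup k^{7/6}(\sigma_k-r_k)=\sqrt6$. The equalities come from tilings in which successive layers pass voxels to each other. The strict inequalities come from a rigidity result for arbitrary near-optimal separators, which is asymptotic and does not identify the first exception.

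## 1 Introduction

Cluster extent inference declares a connected set of supra-threshold voxels significant if it has more than $k$ voxels. Goeman et al. (2022) showed that the same test gives simultaneous confidence bounds for the true discovery proportion (TDP) of every brain region. For a supra-threshold set $V$ their bound is $s_k(V)/|V|$, where $s_k(V)$ is the least number of voxels whose deletion leaves no connected piece larger than $k$.

However strong the signal, this TDP bound cannot exceed
$$\sigma_k=\sup\{s_k(V)/|V|:\ V\subset\mathbb Z^3\text{ finite and non-empty}\},$$
which we call the *ceiling*. The results of Goeman et al. place it between two explicit constants, $r_k\le\sigma_k\le\tilde r_k$, that differ by up to order $k^{-2/3}$. The upper constant comes from cutting space into boxes. The lower constant comes from the most efficient shape of a single piece, and their fast algorithm with guaranteed error control rests on it.

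This paper asks whether $r_k$ is the true constant. That is a lattice version of Kelvin's problem of dividing space with least surface (Thomson, 1887). In the plane the answer is yes for every $k$, by Theorem 1.1 of Fridberg (2025). In three dimensions an optimal piece generally has three parts: a near-cube, a plate on one face, and a bar along the plate (Alonso and Cerf, 1996). Lattice tilings are known for two-part shapes, namely a box with a notch (Stein, 1990) and a box with a smaller box attached (Kolountzakis, 1998). We know of no earlier result that decides whether $\sigma_k=r_k$ always holds in three dimensions.

We find that it holds for all thresholds of the size used by Goeman et al., but in the long run for only eight thresholds out of nine. We also determine the largest asymptotic discrepancy, including its constant.

The construction starts from a box with a plate, a tile of Kolountzakis's type. We shift each layer of tiles so that it overlaps the next in thin rods, and divide the rods between the two layers. This adjusts the volume of the tiles at no cost in surface. The rods have a minimal length, however, so small adjustments are out of reach. The larger part of the proof shows that no other separator, periodic or not, avoids this obstruction.

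## 2 Motivating example

Take $k=31$. Cutting space into $3\times3\times3$ cubes with walls one voxel thick deletes a fraction $\tilde r_{31}=37/64$. A more efficient piece is such a cube with a $2\times2$ plate on top. With its share of the walls it occupies the tile
$$T=\{0,1,2,3\}^3\ \cup\ \big(\{0,1,2\}^2\times\{4\}\big)$$
of 73 voxels, and $r_{31}=42/73$.

On $T$, the function $x+19y+4z$ takes each of the values $0,\ldots,72$ once. The translates of $T$ by the lattice $x+19y+4z\equiv0\pmod{73}$ therefore tile $\mathbb Z^3$, and $\sigma_{31}=42/73$.

This case is easy because the plate is a full rectangle. For most $k$, some of its voxels must be left out.

## 3 The ceiling

We use the terminology of Goeman et al. (2022), and refer to their results by the numbering of the arXiv version. All proofs are in Appendix A.

### 3.1 Cells and covers

Two voxels of $\mathbb Z^3$ are neighbors if they differ by at most 1 in each coordinate. Distances are in the maximum norm. A *$k$-separator* of $V$ is a subset whose deletion leaves components of at most $k$ voxels. We call these components *cells*.

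The *cover* of $V$ is $V^+=V+\{0,1\}^3$. Its *interior* is $V^-=\{x:\{x\}^+\subseteq V\}$, and its *shave* is $V^0=V\setminus V^-$. Two voxels are neighbors exactly when their covers meet, so different cells have disjoint covers. The *cost* of a set $C$ is $p(C)=|C^+|-|C|$, and $p_k$ is the least cost of a set of $k\ge1$ voxels.

### 3.2 The isoperimetric bound

A *quasi-cube* is a box whose sides differ by at most 1. Let $n=\lfloor k^{1/3}\rfloor$. Let the largest quasi-cube with at most $k$ voxels have sides $n_1\ge n_2\ge n$ and volume $v$. Define
$$q=\lceil2\sqrt{k-v}\,\rceil,\qquad e=v+\lfloor q^2/4\rfloor-k,\qquad \ell=n-\lceil q/2\rceil .$$
Thus $k$ voxels form a quasi-cube and a near-square plate of half-perimeter $q$, with $e$ voxels missing. The plate leaves a margin of about $\ell$ on its face.

By Lemma 5 of Goeman et al. and its proof, $p_v=(n_1+1)(n_2+1)(n+1)-v$, and
$$p_k=p_v+q+1\qquad\text{if }k>v.\tag{1}$$
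The cost of the next quasi-cube is also given by (1), with $q=n_1+n_2$. Their Theorem 4 and Lemma 8 state that
$$\underline s_k(V):=r_k|V^+|-|V^+\setminus V|\ \le\ s_k(V)\ \le\ \tilde r_k|V|,\tag{2}$$
where $r_k=\min_{1\le j\le k}p_j/(j+p_j)$ and $\tilde r_k=p_v/(v+p_v)$. Taking large cubes for $V$ gives $\sigma_k\ge r_k$.

### 3.3 When the bound is exact

Call $k$ a *record* if $r_k<r_{k-1}$, where $r_0=1$. In that case $r_k=p_k/(k+p_k)$. The exceptional set is
$$E=\{k:\ k\text{ is a record and }0<e<\ell-1\}.$$

**Theorem 1.** *We have $\sigma_k=r_k$ for every $k\notin E$, and for every $k\le1385$.*

Almost all members of $E$ are true exceptions.

**Theorem 2.** *The set $E$ has natural density $1/9$. For every $\varepsilon>0$ there is a $c>0$ such that $\{k\in E:\sigma_k-r_k<ck^{-7/6}\}$ has upper density at most $\varepsilon$. Consequently, $\{k:\sigma_k=r_k\}$ has natural density $8/9$.*

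The order $k^{-7/6}$ is also the worst that occurs.

**Theorem 3.** $\displaystyle\limsup_{k\to\infty}\,k^{7/6}(\sigma_k-r_k)=\sqrt6$.

## 4 Attaining the bound

### 4.1 Tilings

A *tiling with shortfall $\xi$* is a partition of $\mathbb Z^3$ into tiles $T$ of bounded diameter, each with $|T^0|\le p_k$ and $k-\xi\le|T|-p_k\le k$. Here $0\le\xi<k$.

**Lemma 1.** *We have $\sigma_k=\lim_{N\to\infty}s_k(\{1,\ldots,N\}^3)/N^3$. If there is a tiling with shortfall $\xi$, then $\sigma_k\le p_k/(k+p_k-\xi)$.*

For a record $k$, shortfall 0 therefore gives $\sigma_k=r_k$.

### 4.2 Passing voxels between layers

For an integer $g$, write
$$g'=2n-q-g,\qquad e_g=v+(n-g)(n-g')-k .$$
This is the surplus over $k$ of a quasi-cube with an $(n-g)\times(n-g')$ plate. We have $e_\ell=e$ and $e_g=e_0+gg'$, and $g'\ge g$ if $g\le\ell$.

In the next lemma, each tile of layer $j$ overlaps a tile of layer $j+1$ in $c_j$ rods, and keeps $\tau_j$ of the disputed voxels.

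**Lemma 2.** *Let $q\ge n$ and $1\le g\le\ell$. For $j\in\mathbb Z$, let $c_j,\tau_j$ be integers with $0\le c_j\le g'$ and $0\le\tau_j\le c_j(g'-c_j)$. Then $\mathbb Z^3$ can be partitioned into layers of tiles of bounded diameter, such that the tiles of layer $j$ have $|T^0|\le p_k$ and*
$$|T|-p_k=k+e_g-gc_j+\tau_j-\tau_{j-1}.$$

If the surplus is at least about one rod, then $\tau_j$ can serve as a carry that makes all tiles equally large.

**Lemma 3.** *Let $q\ge n$. If $e\ge\ell-1$, or if $e_g=0$ for some $1\le g\le\ell$, there is a tiling with shortfall 0. Otherwise there is one with shortfall $\sqrt{2\ell}+4$.*

## 5 The limits of tiling

Call a sequence of thresholds $k\to\infty$ *regular* if
$$q/(2n)\to\mu\in(2/3,1)\qquad\text{and}\qquad e/\ell\to\lambda\in[0,1).$$
All lemmas in this section concern large $k$ in a regular sequence. We write $\rho=p_k/k=(3+o(1))/n$.

### 5.1 Efficient cells

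First, cells of lower cost than $p_k$ are inefficient by a fixed amount.

**Lemma 4.** *There is a $c>0$ such that $p_j-\rho j\ge c$ for all $j\ge1$ with $p_j<p_k$. In particular, $k$ is a record.*

Call a cell *good* if $p(C)=p_k$ and $k-n^{3/4}\le|C|\le k$. Good cells all have nearly the same shape.

**Lemma 5.** *The cover of a good cell $C$ is contained in a set $H$, its* hull*, of the following form. It is a box with sides $n_1+1,n_2+1,n+1$ in some order, with an $a\times b$ plate of thickness 1 lying on one face, where $a+b=q+2$. With $\delta=(a-b)/2$,*
$$|H\setminus C^+|=e+(k-|C|)-\delta^2+O(1).\tag{3}$$

In particular, $|\delta|\le\sqrt n$ and $|H\setminus C^+|\le(\lambda+o(1))\ell$.

Call a cell *deep* if all voxels within distance $n\log n$ of it lie in covers of good cells. Put $\Delta=1+n^4(\sigma_k-r_k)/3$.

**Lemma 6.** *Every minimum $k$-separator of the cube of side $n^5$ leaves (a) a deep cell with $k-|C|\le(1+o(1))\Delta$, and (b) for any fixed $d$, a deep cell such that all cells within distance $dn$ of it have $k-|C|=O(\Delta)$.*

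### 5.2 Rigidity

Near a deep cell, any voxel missing from one hull must be taken by another. We will show that the hulls are forced into layers of shifted rows, and that two hulls overlap either in $O(1)$ voxels or in at least $(1-o(1))\ell$. Since each hull can spare only about $\lambda\ell$ voxels, they can trade only in small groups. This restricts their volumes.

**Lemma 7.** *Let $\mu$ be irrational, and let a deep cell $C_1$ be given for each $k$. There are an integer $1\le t\le1/(1-\lambda)$, rational numbers $u_1,u_2,u_3$, and a subsequence along which*
$$e+\frac1t\sum_{i=1}^t(k-|C_i|)=\delta^2+u_1n+u_2q+u_3\delta+O(1).\tag{4}$$
*Here $C_1,\ldots,C_t$ are cells within distance $2tn$ of $C_1$, and $\delta\in q/2+\mathbb Z$ has $|\delta|\le\sqrt n$. If $t=1$, then $u_1=u_2=u_3=0$.*

For given $n$ and $q$ there are only $O(\sqrt n)$ choices of $\delta$, against order $n$ values of $e$. For most $e$, the cells must therefore fall short of $k$ by order $\sqrt n$. This is the source of the exponent $7/6$.

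## 6 Application: thresholds used in practice

By (2) and the definition of $\sigma_k$, every finite $V$ satisfies
$$0\le s_k(V)-\underline s_k(V)\le(1-r_k)|V^+\setminus V|+(\sigma_k-r_k)|V| .$$
For $k\le1385$ the last term vanishes. The linear-time shortcut $\underline s_k$ then loses at most a surface term, whatever the size and shape of the cluster.

Table 1 gives the ceiling for several thresholds, including the values 14, 32 and 72 that Goeman et al. used for the Human Connectome Project data. It shows that $s_k(V)/|V|$ can exceed one half if and only if $k\le59$.

| $k$ | 14 | 32 | 59 | 60 | 72 |
|---|---|---|---|---|---|
| $\sigma_k$ | 2/3 | 43/75 | 60/119 | 1/2 | 17/35 |
| $\tilde r_k$ | 2/3 | 37/64 | 13/25 | 13/25 | 61/125 |

*Table 1: The exact ceiling and the earlier upper bound.*

## 7 Discussion

For practice, the conclusion is that the constant $r_k$ cannot be improved at the usual thresholds. Better certified TDP bounds for the same procedure must come from a better treatment of the cluster boundary. The exceptions are numerically negligible. Their interest is geometric: in the plane the isoperimetric bound is always attained, while in space it fails for a positive proportion of volumes.

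Our proof of strict inequality uses compactness and gives no explicit exception. The first threshold that Theorem 1 leaves open is $k=1386$. We have also not determined $\sigma_k$ exactly for every $k\in E$, and we have not treated other connectivities or higher dimensions.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Let $R$ be a minimum $k$-separator of $\{1,\ldots,N\}^3$. This cube contains $(N-O(1))^3$ translates of a given $V$. The set $R$ separates each of them, and each voxel lies in at most $|V|$ of them. So $s_k(V)/|V|\le\liminf|R|/N^3$. The cubes are themselves candidates for $V$, so the first statement follows.

Given the tiling, keep $|T|-p_k\le k$ voxels of each interior $T^-$. The kept sets have disjoint covers, so they do not touch. A fraction $p_k/|T|\le p_k/(k+p_k-\xi)$ of each tile is deleted. ∎

### A.2 Proof of Lemma 2

We begin with a basic tiling. Take integers $m_1,m_2,m_3\ge2$ and $\omega\ge1$, and bounded integer sequences $0\le b_j\le m_2$ and $c_j\le m_1$. Put $y_0=u_0=0$ and
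$$y_{j+1}=y_j+b_j,\qquad u_{j+1}=u_j+m_1m_3-c_j,\qquad \theta_j(y)=u_j-\omega\lfloor(y-y_j)/m_2\rfloor .$$
Layer $j$ consists of the voxels with $\theta_j(y)\le x+m_1z<\theta_{j+1}(y)$. These layers partition $\mathbb Z^3$.

Cut layer $j$ into tiles according to the values of $\lfloor(y-y_j)/m_2\rfloor$ and $\lfloor(x-\theta_j(y))/m_1\rfloor$. Each tile is a translate of
$$\big\{0\le x<m_1,\ \ 0\le y<m_2,\ \ 0\le x+m_1z<m_1m_3-c_j+\omega\mathbb 1\{y<b_j\}\big\}.\tag{5}$$
The lattice generated by $(m_1,0,-1)$ and $(-\omega,m_2,0)$ acts simply transitively on the tiles of each layer.

Call a voxel of $T$ a *corner* if, along each axis, one of its two adjacent voxels is outside $T$. A corner lies in at most one $2\times2\times2$ block of $T$, so deleting it does not increase $|T^0|$.

Now take $(m_1,m_2,m_3)=(n_1+1,n+1,n_2+1)$, $\omega=n+1-g$ and $b_j=n+1-g'+c_j$. Put $a_j=\omega-c_j$. Then $a_j+b_j=q+2$, and $a_j,b_j\ge1$ because $q\ge n$. Let $H_j$ be the box $[0,m_1)\times[0,m_2)\times[0,m_3)$ together with the plate $[0,a_j)\times[0,b_j)\times\{m_3\}$. We have $|H_j^0|=p_v+a_j+b_j-1=p_k$. The tile (5) is $H_j$ without the notch
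$$[m_1-c_j,m_1)\times[b_j,m_2)\times\{m_3-1\},$$
and has $v+p_v+\omega b_j-m_2c_j=k+p_k+e_g-gc_j$ voxels.

The notch has $c_j(g'-c_j)$ voxels. On it, $z$ is constant and $x+m_1z-\theta_{j+1}(y)$ runs through $0,\ldots,c_j-1$. It therefore lies in a single tile of layer $j+1$, where it is the set $[0,c_j)\times[0,m_2-b_j)\times\{0\}$. By the lattice symmetry, this matches the tiles of the two layers one to one.

Move the lexicographically first $\tau_j$ voxels of each notch to the lower tile. The tiles now have the stated sizes. Each is obtained from $H_j$ by deleting the rest of its notch in decreasing order, and $\tau_{j-1}$ bottom voxels in increasing order. Every deletion removes a corner, so $|T^0|\le p_k$. ∎

### A.3 Proof of Lemma 3

If $e_g=0$, use Lemma 2 with $c_j=\tau_j=0$.

Suppose $e\ge\ell-1$ and $e_0\ge0$. Use (5) with the same box and
$$\omega=1,\qquad c_j=n-q,\qquad b_j=m_2-e_0,$$
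noting that $e_0\le e\le n$. The tile is the box with a $(q+1-n)\times m_2$ plate, from which $e_0$ corners have been deleted in turn. It has $k+p_k$ voxels and $|T^0|\le p_k$. The plate fits on the box unless $q=2n+2$. In that case $n_1=n_2=n+1$, and we take $(m_1,m_2,m_3)=(n+2,n+2,n+1)$, $c_j=-n-1$ and $b_j=m_2-e$ instead.

Suppose $e\ge\ell-1$ and $e_0<0$. Then $\ell\ge1$, since $q\ge2n-1$ implies $k-v\le n(q-n)$. Take $g=\min(\ell,-e_0)$, so that $g-1\le e_g\le g(g'-1)$. Put
$$c_j=\lceil je_g/g\rceil-\lceil(j-1)e_g/g\rceil,\qquad \tau_j=g\lceil je_g/g\rceil-je_g .$$
Then $0\le c_j\le g'-1$, $0\le\tau_j\le g-1$ and $\tau_j-\tau_{j-1}=gc_j-e_g$. If $c_j\ge1$, we have $c_j(g'-c_j)\ge g'-1\ge\tau_j$. If $c_j=0$, we have $\tau_j=\tau_{j-1}-e_g\le0$. So Lemma 2 applies and gives shortfall 0.

In the remaining case $0<e<\ell-1$. Note that $e_{\ell-i}$ equals $e-i^2$ for even $q$ and $e-i(i+1)$ for odd $q$. We apply Lemma 2 with $g=\ell-i$.

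* If $e\le\ell/2$, take the least $i$ with $e_g\le0$, and put $c_j=\tau_j=0$.
* If $e>\ell/2$, take the least $i$ with $e_g\le\lfloor g/2\rfloor$, and let $(c_j,\tau_j)$ alternate between $(1,\lfloor g/2\rfloor)$ and $(0,0)$.

In both cases $i\le\lceil\sqrt e\,\rceil<\ell$ and $i\le\sqrt{\ell/2}+2$. By minimality of $i$, the shortfall is at most $2i$. ∎

### A.4 Proof of Theorem 1

If $k=v$, boxes give a tiling with shortfall 0. If $k>v$ is a record, then $p_k/k<p_v/v$, so by (1)
$$\frac4q<\frac{q+1}{k-v}<\frac{p_v}v\le\Big(1+\frac1n\Big)^3-1 .\tag{6}$$
This gives $q>\frac43(n-1)$, hence $q\ge n$ and $\ell<(n+2)/3$. Lemmas 1 and 3 now settle all records outside $E$.

If $k$ is not a record, let $j<k$ be the last record. If $j$ had $e>0$, then $p_{j+1}=p_j$ and $j+1$ would be a record. So $j\notin E$, and $\sigma_k\le\sigma_j=r_j=r_k$.

Finally, let $k\in E$ with $k\le1385$. Then $\ell\ge3$. If $q=2n-6$, then $e=1$ and $e_{\ell-1}=0$, so Lemma 3 applies. Otherwise $q\le2n-7$, which we show is impossible. Since $k-v\le q^2/4-1$, (6) gives $4/(q-1)<(1+1/n)^3-1$. Hence $n^3>9n^2+11n+4$, which forces $n=11$, and then $q=15$. But then $\ell=3$ and $e=1387-k\ge2$, so $k\notin E$. ∎

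For $k\in E$, Lemmas 1 and 3 with $\ell<(n+2)/3$ give
$$\sigma_k-r_k\le(1+o(1))\frac{p_k}{k^2}\sqrt{2n/3}=(\sqrt6+o(1))\,k^{-7/6}.\tag{7}$$
By Theorem 1, this bound holds for all $k$.

### A.5 Proof of Lemma 4

It suffices to consider the largest $j$ of each cost. From a quasi-cube $v'$ to the next, these are $j=v'+\lfloor i^2/4\rfloor$, of cost $p_{v'}+i+1$, where $i=-1$ represents $v'$ itself. The expression $p_{v'}+i+1-\rho j$ is concave in the integer $i$. So we need only check $j=v+\lfloor(q-1)^2/4\rfloor$ and the quasi-cubes $j\le v$.

In the first case,
$$p_j-\rho j=\rho(\lfloor q/2\rfloor-e)-1\ge6\mu-4-o(1).$$
For $j=v$, it equals $\rho(k-v)-q-1=(3\mu^2-2\mu+o(1))n$. Both are bounded below by a positive constant because $\mu>2/3$.

For quasi-cubes $v/2\le j\le v$ we have $p_j/j\ge p_v/v$, so $p_j-\rho j\ge(p_v-\rho v)/2$. For quasi-cubes $j<v/2$ we have $p_j\ge3j^{2/3}$, while $\rho j\le(3+o(1))2^{-1/3}j^{2/3}$. ∎

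### A.6 Proof of Lemma 5

We first collect four inequalities.

**Projections.** Let $\pi_1,\pi_2,\pi_3$ be the sizes of the projections of a non-empty set $C$ on the coordinate planes. Let $w_1,w_2,w_3$ be the sizes of its projections on the axes, and $w=w_1+w_2+w_3$. Adding $\{0,1\}$ along an axis adds at least one voxel to every occupied line. Doing so for each axis in turn gives the standard inequality
$$p(C)\ge\pi_1+\pi_2+\pi_3+w+1.\tag{8}$$
It is strict if some projection on an axis is not an interval.

Likewise, a planar set $S$ has planar cost $p(S)\ge w(S)+1$, with the same condition for strictness. We call $w(S)$, the sum of its two projection sizes, its *spread*. Note that $|S|\le w(S)^2/4$.

**Removing a slice.** Let $S$ be a non-empty slice of $C$ orthogonal to an axis. Let $C'$ arise by deleting $S$ and closing the gap. Let $Y$ be the planar cover of $S$, and $X,Z$ those of the two adjacent slices. Then $|C^+|-|C'^+|=|X\cup Y|+|Y\cup Z|-|X\cup Z|$, so
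$$p(C)=p(C')+p(S)+|Y\setminus(X\cup Z)|+|(X\cap Z)\setminus Y|.\tag{9}$$

**Volume at given cost.** For $0\le j\le2n$, formula (1), applied to $v$ and to the preceding quasi-cube, gives
$$p(C)\le p_v+j\ \Rightarrow\ |C|\le v+\tfrac{j^2}4,\qquad p(C)\le p_v-j\ \Rightarrow\ |C|\le v-nj+\tfrac{j^2}4+1.\tag{10}$$

**Sets without small slices.** Suppose that $p(C)\le p_v+2n$, that $|C|\ge v-n$, and that all non-empty slices have spread at least $2n-1$. With $w^*=n_1+n_2+n$, we claim
$$|C|-v\le n\,(p(C)-p_v)-n^2(w-w^*)+O(n^{3/2}).\tag{11}$$

The spreads of the $w$ slices sum to $2\sum\pi_i\le6n^2+O(n)$, so $w\le3n+O(1)$. Since $w_1w_2w_3\ge n^3-n$, it follows that $w=3n+O(1)$ and $w_i=n+O(\sqrt n)$.

Consider the product of the three projections on the axes. It has $O(n^2)$ voxels outside $C$. The number of its axis-parallel lines that miss $C$ is $\sum_{i<j}w_iw_j-\sum\pi_i$, which is therefore $O(n)$. By the assumption on spreads, each slice contains $O(\sqrt n)$ such lines, so each of them meets $O(\sqrt n)$ others. Hence
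$$|C|\le w_1w_2w_3-n\Big(\sum_{i<j}w_iw_j-\sum\pi_i\Big)+O(n^{3/2})=n\sum\pi_i-n^2w+n^3+O(n^{3/2}),$$
where we used $\prod(w_i-n)=O(n^{3/2})$. The quasi-cube satisfies both this and (8) with equality. Subtracting gives (11).

**The plate.** Let $C$ be good, so that $|C|\ge v+q^2/4-(\lambda+o(1))\ell$. Since $|C|>v$, we have $w\ge w^*+1$. If (11) applied, it would give $|C|-v\le q^2/4-(n-q/2)^2+O(n^{3/2})$, which is false. So some slice $S$ has spread at most $2n-2$.

By (9) and (10):

* a spread $q-j$ with $1\le j\le q-2$ gives $|C|\le v+q^2/4-j(q-j)/2$;
* a spread $q+j$ with $1\le j\le2n-2-q$ gives $|C|\le v+q^2/4+1-j(2n-q-j)/2$.

Both bounds are at most $v+q^2/4-\ell+2$, contradicting $\lambda<1$. So $S$ has spread $q$. Consequently $p(C')\le p_v$ and $|C'|\ge v-\ell$.

**The box.** A slice of $C'$ of spread $j$, with $2\le j\le2n-2$, would give $|C'|\le v+1-j(2n-j)/2<v-\ell$, by (9) and (10). So (11) applies to $C'$, and shows that $w(C')\le w^*$.

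A triple with sum at most $w^*$ that is not a permutation of $(n_1,n_2,n)$ has product at most $v-n$. So the projections of $C'$ on the axes have sizes $n_1,n_2,n$. As $C'$ misses fewer than $n$ voxels of their product, its planar projections are full. The right side of (8) for $C'$ is then $p_v$. So (8) is an equality, and $C'$ lies in a quasi-cube.

Now (9) gives $p(S)=q+1$ and $X\cap Z\subseteq Y\subseteq X\cup Z$. The first fact shows that the bounding rectangle of $S$ has half-perimeter $q$. If $X$ and $Z$ were both non-empty, we would have $|X\cap Z|\ge n^2-n>|Y|$. So $S$ lies on a face of the quasi-cube.

Let $\hat C$ be the quasi-cube together with the bounding rectangle of $S$, and let $H=\hat C^+$. Since $p(\hat C)=p(C)$, we have $|H\setminus C^+|=|\hat C|-|C|=v+q^2/4-\delta^2-|C|$. This is (3). ∎

### A.7 Proof of Lemma 6

Let $N=n^5$, and define the *excess* of a cell as $\mathrm{ex}(C)=p(C)-\rho|C|$. A good cell has excess $\rho(k-|C|)\ge0$. By Lemma 4, every other cell has excess at least $n^{-1/4}$.

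Let $W$ be the set of voxels of $\{1,\ldots,N+1\}^3$ that lie in no cover. Then
$$(N+1)^3=|W|+\sum\mathrm{ex}(C)+(1+\rho)\sum|C|.$$
We have $\sum|C|\ge(1-\sigma_k)N^3$ and $(1+\rho)(1-r_k)=1$. Therefore
$$|W|+\sum\mathrm{ex}(C)\le(3+o(1))\frac\Delta n\Big(\frac Nn\Big)^3,\tag{12}$$
where $\Delta=O(\sqrt n)$ by (7).

Divide space into grid cubes of side $n$. We claim that the cover of a cell that is not good meets $O(n^{1/3}\mathrm{ex}(C))$ of them. Let the cell have diameter $h$. By (8) and the inequality $\pi_1\pi_2\pi_3\ge|C|^2$ of Loomis and Whitney (1949), we have $p(C)\ge3|C|^{2/3}+h$. Also $\rho|C|\le3|C|^{2/3}+O(n)$. So either $h=O(n)$, and the claim is clear, or $h\ge n$ and $\mathrm{ex}(C)\ge h/2$.

In the second case the cover meets $O((h/n)^3)$ grid cubes. Walking around a spanning tree shows that it also meets only $O(1+|C|/n)=O(n^2)$. The smaller of these bounds is $O(n^{1/3}h)$, which proves the claim.

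By (12), the set $W$ and the covers of cells that are not good meet a fraction $O(n^{-1/6})$ of the grid cubes. So there are $(1-o(1))(N/n)^3$ deep cells. Also by (12), the sum of $k-|C|$ over good cells is at most $(1+o(1))\Delta(N/n)^3$. Averaging over deep cells gives (a). It also gives (b), because each good cell is within distance $dn$ of $O(1)$ deep cells. ∎

### A.8 Proof of Lemma 7

View voxels as unit cubes, put the origin at $C_1$, and shrink by a factor $n$. The covers are disjoint, so two hulls share at most $(2\lambda+o(1))\ell<2n/3$ voxels.

By a diagonal argument, pass to a subsequence along which the hulls converge to a tiling of $\mathbb R^3$ by unit cubes. Each cube carries a *plate*, a square of side $\mu$ in one of its faces. Each cube corresponds to one hull for every large $k$, and we may assume that the sides of its box, minus $n$, are eventually constant.

Statements about hulls below involve finitely many cubes at a time. They hold for large $k$, with constants that may depend on those cubes.

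Take a plane orthogonal to an axis, and call it horizontal. The cubes just below it cut it into a tiling $\mathcal L$ by unit squares, and those just above it into a tiling $\mathcal U$. Let $f$ count the plates in the plane that cover a point. On a square of $\mathcal L$, let $h^-$ be the height, in voxels, of the top of the corresponding box. On a square of $\mathcal U$, let $h^+$ be the height of the bottom of the box. Put $h^\pm=0$ on cubes that cross the plane. Away from edges of squares and plates,
$$h^+-h^-=f,\tag{13}$$
since otherwise there would be a gap or an overlap of order $n^2$.

**Step 1: plates along a line.** Call an axis-parallel line in the plane *generic* if it contains no edge. Suppose such a line meets a plate. Let $\mathcal L$ and $\mathcal U$ cut it at $\alpha+\mathbb Z$ and $\beta+\mathbb Z$. By (13), $f$ jumps only at these cut points.

Extend the plate to a maximal *chain* of abutting plates along the line. Modulo 1, left ends of plates lie in two arcs of total length $2-2\mu<1$. Since $\mu$ is irrational, the chain is finite.

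The function $f$ jumps at both ends of the chain, so both are cut points. By irrationality, one is in $\alpha+\mathbb Z$, the other is in $\beta+\mathbb Z$, and no junction in the chain is a cut point. So lower and upper plates alternate. In a chain of three, the outer plates would lie in adjacent unit intervals and span $3\mu>2$, which is impossible.

Hence $\beta-\alpha\equiv\kappa\mu\pmod1$ for a unique $\kappa\in\{\pm1,\pm2\}$. Every chain has $|\kappa|$ plates and runs from a point $\alpha+i$ to $\alpha+i+\kappa\mu$. If $|\kappa|=2$, the plate at $\alpha+i$ is the lower one, since the other contains a point of $\alpha+\mathbb Z$ in its interior. In particular, every plate is flush with an edge of its own square.

**Step 2: layers.** A tiling of the plane by translates of a square consists of rows or of columns (Keller, 1930). Suppose the plane carries a plate, that $\mathcal L$ consists of rows, and that $\mathcal U$ consists of columns. Translate so that the row and column boundaries are at integers.

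Near a point with no integer coordinate, (13) shows that $f$ is a function of $x$ plus a function of $y$. Extend the plate to a grid of mesh $\mu$, and let $\phi(i,j)$ count the plates equal to grid square $(i,j)$. Then the mixed second difference of $\phi$ vanishes at every grid vertex with no integer coordinate.

At most one grid line in each direction is at an integer. So the given plate $(i_0,j_0)$ lies in a quadrant of the grid on which $\phi(i,j)=\phi_1(i)+\phi_2(j)$. Since chains are finite, this quadrant has squares with $\phi(i,j_0)=\phi(i_0,j)=0$. Then $\phi(i,j)=-\phi(i_0,j_0)<0$, a contradiction.

The same holds with rows and columns exchanged. After naming the axes, $\mathcal L$ and $\mathcal U$ therefore both consist of rows along $x$, and neither consists of columns. By Step 1 their row boundaries differ, so no cube crosses the plane. It follows that all cubes lie in horizontal *layers*, separated by *interfaces*.

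A plate on a vertical face would likewise make all $x$-coordinates, or all $y$-coordinates, of the cubes congruent modulo 1. We have just excluded both. So all plates lie in interfaces, and each layer has at least one interface with plates.

The *phase* of a row is the position of its cubes along the row, modulo 1. Since no layer consists of columns as well as rows, every layer has two adjacent rows of different phase.

**Step 3: phases.** Every row has infinitely many plates on its top or on its bottom. Apply Step 1 and (13) to a generic line near the middle of the row. The heights on that side are monotone and jump once for each plate. Boxes differ in size by at most 1, so both the top and the bottom heights are non-constant along the row. Rows with the same height function therefore have the same phase.

Consider an interface with plates. After reflecting $y$ if necessary, its rows and their plates have the following $y$-ranges, where $\kappa\in\{1,2\}$.

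| | row $j$ | plates of row $j$ |
|---|---|---|
| lower | $[j,\ j+1]$ | $[j,\ j+\mu]$ |
| upper | $[j+\kappa\mu-1,\ j+\kappa\mu]$ | $[j+(\kappa-1)\mu,\ j+\kappa\mu]$ |

Write $h_j^\pm$ and $f_j^\pm$ for the heights and plate indicators of these rows, as functions of $x$. We claim that $h^+_{j+1}=h^-_j$. For $\kappa=1$, this is (13) on the strip $j+\mu<y<j+1$, which has no plates. For $\kappa=2$, the strips $(j+2\mu-1,j+\mu)$, $(j+\mu,j+1)$ and $(j+1,j+2\mu)$ give, in turn,
$$h_j^+-h_j^-=f_j^-,\qquad h_j^+-h_j^-=f_j^+,\qquad h_j^+-h_{j+1}^-=f_j^++f_{j+1}^-,\tag{14}$$
and the claim follows.

A lower and an upper row that share a strip differ in phase by $0$, $\pm\mu$ or $\pm2\mu$. This follows from Step 1 if the strip meets a plate, and from equality of heights if it does not. By the claim, the same is true of adjacent rows in one layer.

On an interface without plates, $h^+=h^-$. Each lower row has an edge where $h^-$ jumps, and this edge must be covered by edges of $\mathcal U$. If $\mathcal U$ consisted of columns, or of rows with other boundaries, all lower rows would have the same phase. So $\mathcal U=\mathcal L$. In particular, all rows in all layers run along $x$.

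**Step 4: coordinates up to $O(1)$.** For lengths and coordinates in voxels, write $x\sim x'$ if $x-x'=jn+O(1)$ for a fixed integer $j$. Let $a$ and $b$ be the sides, along $x$ and $y$, of the plate in the hull of $C_1$. We show that all plates have sides $a+O(1)$ and $b+O(1)$, and that every face coordinate of a box or plate satisfies
$$x\sim x_0+ja,\qquad y\sim y_0+jb,\qquad\text{or}\qquad z\sim z_0,\tag{15}$$
where the integer $j$ depends on the face.

We use the following observation. A bounded segment of a generic line in an interface lies in a strip, of width of order $n$ voxels, that contains no parallel edges. Compute $h^-+f-h^+$ on this strip from the actual hulls. The result is the thickness of their overlap. It is constant across the strip and has sum $O(n)$, so it is non-zero at only $O(1)$ positions along the line.

If several jumps converge to one point, and all but one have the same sign, this function is non-zero between the first and the last of them. They are therefore within $O(1)$ of each other. This applies to the ends of chains, to their junctions, and to common jumps of $h^-$ and $h^+$ on lines without plates.

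*Within a layer.* By (13) for vertical planes, boxes whose cubes share part of a vertical face abut exactly. So the $x$-coordinates of the boxes in a row are equivalent. The boundary between two adjacent rows of different phase is exactly straight, and every other box is joined to it by boxes abutting along $y$. So all $y$-coordinates of boxes in a layer are equivalent.

*Across an interface with plates.* The length of each chain along $y$ is equivalent to the $y$-offset of the two layers. If $\kappa=2$, the two plates of such a chain belong to the lower and the upper row $j$. The first two strips of (14) meet only lower and only upper plates, respectively. So the $x$-sides of both plates are equivalent to the same signed offset between these rows. The two sides of every plate sum to $q+2$, so their $y$-sides also agree up to $O(1)$.

For either $\kappa$, all plates of the interface therefore have sides $a'+O(1)$ and $b'+O(1)$, for some $a',b'$. The $y$-offset of the layers is equivalent to $\pm\kappa b'$. Rows that share a strip have an $x$-offset equivalent to a multiple of $a'$, and such strips link all rows of both layers.

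Some lower and upper row that share a strip have different phases, so their squares are linked by successive overlaps. Lines along $y$ link all other squares to these. By (13), any two heights on the interface differ by $O(1)$.

*Across an interface without plates.* Apply the observation to a jump along each row, and to a jump between two adjacent rows of different phase. The two layers then have the same horizontal coordinates up to $O(1)$.

Finally, two rows of different phase in a layer have an offset equivalent to $ja'$ with $j\ne0$. Since $\mu$ is irrational, the phases determine $j$, so the layer determines $a'$ up to $O(1)$. Passing from layer to layer gives $a'=a+O(1)$ throughout. This proves (15).

**Step 5: overlaps.** Hulls in one layer are disjoint, because intersecting footprints would give an overlap of $n-O(1)$ voxels. So no voxel is in three hulls.

The intersection of two hulls in adjacent layers is a disjoint union of at most four boxes of height $O(1)$. By (15) and irrationality, each horizontal side of such a box is either $O(1)$ or *long*. A long side has a positive limit after shrinking, and has the form $in+ja+O(1)$ or $in+jb+O(1)$. Each box has at most one long side, since its volume is $O(n)$.

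We claim that a long side has length at least $(1-o(1))\ell$. Consider the limit coordinates, in one horizontal direction, of the two cubes and of their plates in the common interface. Modulo 1, these lie among three consecutive terms of a progression with difference $\mu$. For $y$, and for $x$ on an interface without plates, this is Step 3. For $x$ on an interface with plates there are two cases.

* If the two rows have equal phase, it holds because plates are flush.
* If not, their common strip is not the plate-free strip of the case $\kappa=1$. It then meets all plates of both rows in this interface, and Step 1 applies.

Both $\mu$ and $2\mu$ are at least $1-\mu$ away from the integers, and $\ell=(1-\mu+o(1))n$. This proves the claim.

Along a further subsequence, the overlap of any two hulls is therefore either $O(1)$ or *large*. A large overlap has $j_1n+j_2a+j_3b+O(1)\ge(1-o(1))\ell$ voxels, for fixed integers $j_1,j_2,j_3$.

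**Step 6: counting.** Join two cubes if their hulls have a large overlap. A connected set of $t$ cubes has at least $t-1$ large overlaps, and each voxel in them is missing from one of the $t$ covers. So $t-1\le\lambda t$. The component of $C_1$ thus consists of $t\le1/(1-\lambda)$ cells $C_1,\ldots,C_t$, with hulls $H_1,\ldots,H_t$.

Every voxel of these hulls lies in exactly one cover and in at most two hulls. Hence
$$\sum_i|H_i\setminus C_i^+|=\sum_{i<j}|H_i\cap H_j|+O(1).$$
Let $\delta=(a-b)/2$, so that $a,b=q/2+1\pm\delta$. By Step 4, the corresponding $\delta_i$ differ from $\delta$ by bounded integers, which we may take to be constant. Substituting (3) on the left and Step 5 on the right, and dividing by $t$, gives (4). If $t=1$, the sum on the right is empty and $\delta_1=\delta$. ∎

### A.9 Proof of Theorem 2

Between consecutive quasi-cubes there are $n^2+O(n)$ thresholds. For each $q$, the value of $e$ runs from $0$ to $\lfloor q/2\rfloor-1$. By (6), members of $E$ have $q>\frac43(n-1)$. By Lemma 4, all but $o(n^2)$ of the thresholds with $q>4n/3$ and $0<e<\ell-1$ are records. So $E$ contains
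$$\sum_{4n/3<q<2n}(n-q/2)+o(n^2)=n^2/9+o(n^2)$$
of these thresholds, and has density $1/9$.

For $\gamma>0$, consider the subsets of $E$ defined by the following conditions:

* $e>(1-\gamma)\ell$;
* for a given rational $\mu_0$: $\ |q/(2n)-\mu_0|<\gamma$;
* for given rationals $u_1,u_2,u_3$: $\ |e-\delta^2-u_1n-u_2q-u_3\delta|\le\gamma\sqrt n$ for some $\delta\in\frac12\mathbb Z$ with $|\delta|\le\sqrt n$.

Each has upper density $O(\gamma)$. For the last type, this is because each pair $(v,q)$ admits at most $(4\sqrt n+1)(2\gamma\sqrt n+1)$ values of $e$. Enumerate these countably many sets as $X_1,X_2,\ldots$. Choose a separate $\gamma$ for each, so that their upper densities sum to less than $\varepsilon$.

Suppose no $c$ works for $\varepsilon$. Then for every $i$ there is a $k>i$ in $E\setminus(X_1\cup\cdots\cup X_i)$ with $\sigma_k-r_k<k^{-7/6}/i$. A subsequence of these thresholds is regular, with $\mu$ irrational and $\Delta=o(\sqrt n)$.

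Apply Lemma 6(b) with $d=2/(1-\lambda)$, and then Lemma 7. For fixed rationals $u_1,u_2,u_3$ we get $e-\delta^2-u_1n-u_2q-u_3\delta=o(\sqrt n)$ along a subsequence. Infinitely many of the thresholds then lie in one set $X_j$, a contradiction.

Since $\varepsilon$ is arbitrary, $\{k\in E:\sigma_k=r_k\}$ has density 0. The last statement now follows from Theorem 1. ∎

### A.10 Proof of Theorem 3

The upper bound is (7). For the lower bound, fix an irrational $\mu\in(2/3,1)$ and $\lambda\in(0,1/2)$. For large $n$, take the threshold $k$ with
$$v=n^3,\qquad q=2\lfloor\mu n\rfloor,\qquad e=i^2+\lfloor\sqrt i\rfloor,\quad\text{where } i=\lfloor\sqrt{\lambda\ell}\rfloor .$$
This sequence is regular.

Apply Lemma 7 to the cell $C$ of Lemma 6(a). As $\lambda<1/2$, we have $t=1$. So along a subsequence $e+k-|C|=\delta^2+O(1)$, with $\delta$ an integer. Since $e-i^2\to\infty$ and $|C|\le k$, we must have $|\delta|\ge i+1$. Therefore
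$$(1+o(1))\Delta\ \ge\ k-|C|\ \ge\ (2-o(1))\,i=(2-o(1))\sqrt{\lambda(1-\mu)n}.$$
By the definition of $\Delta$, this gives $\limsup k^{7/6}(\sigma_k-r_k)\ge6\sqrt{\lambda(1-\mu)}$. Letting $\lambda\uparrow1/2$ and $\mu\downarrow2/3$ gives $\sqrt6$. ∎
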